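\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{indentfirst}
\usepackage[a4paper,total={160mm,240mm}]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A pigeonhole proof of the generalized Griesmer and antiGriesmer bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the generalized Griesmer and antiGriesmer bounds for full-length linear codes over a finite field. We prove them in the strong form stated by Deng, in which the bounds for the different subcode dimensions form two monotone chains. Each inequality in a chain comes from one use of the pigeonhole principle and the cancellation of one term. The pigeonhole count is known. The simplification is that it yields the chains directly, without rounding identities, auxiliary codes, or induction on the dimension of the code. When one of the bounds is attained, the same calculation determines the corresponding support weights in all higher dimensions.
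\end{abstract}

\noindent\textbf{Keywords.} generalized Hamming weight; generalized Griesmer bound; generalized antiGriesmer bound; pigeonhole principle

\medskip
\noindent\textbf{MSC 2020.} 94B05; 94B65

\section{Introduction}\label{sec:introduction}

Let $\mathbb{F}_q$ be a finite field of order $q$. By an $[n,k]_q$ code we mean a subspace of $\mathbb{F}_q^n$ of dimension $k\ge1$. It has \textit{full length} if each coordinate is nonzero on some codeword. We abbreviate $(q^r-1)/(q-1)$ to $v_r$.

The length of an $[n,k]_q$ code with minimum distance $d$ is at least $\sum_{i=0}^{k-1}\lceil d/q^i\rceil$. This is the Griesmer bound, due to Griesmer \cite{Griesmer1960} for $q=2$ and to Solomon and Stiffler \cite{SolomonStiffler1965} in general. The minimum distance is the first of Wei's generalized Hamming weights \cite{Wei1991}, where the $r$-th weight $d_r$ is the least support size of a subcode of dimension $r$. For $1\le r\le k$, the \textit{generalized Griesmer bound} reads
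\begin{equation}\label{eq:griesmer}
n\ge d_r+\sum_{i=1}^{k-r}\left\lceil\frac{d_r}{q^iv_r}\right\rceil.
\end{equation}
It goes back to Helleseth, Kl{\o}ve, and Ytrehus \cite{HKY1992} and Helleseth, Kl{\o}ve, Levenshtein, and Ytrehus \cite{HKLY1995}. Their approach through consecutive weights is also the textbook one \cite[Section~7.10]{HuffmanPless2003}. Geometric proofs were found by Tsfasman and Vl\u{a}du\c{t} \cite[Corollary~3.5]{TV1995} and by Kurz, Landjev, and Rousseva \cite[Theorem~1]{KLR2026}.

The greatest support size $\delta_r$ of a subcode of dimension $r$ bounds the length from the other side. For a full-length code, the \textit{generalized antiGriesmer bound} reads
\begin{equation}\label{eq:antigriesmer}
n\le\delta_r+\sum_{i=1}^{k-r}\left\lfloor\frac{\delta_r}{q^iv_r}\right\rfloor.
\end{equation}
For $r=1$, it was obtained by Chen and Xie \cite{ChenXie2025} for projective codes of restricted length, and by Zhang, Chen, Lin, and Liu \cite{ZCLL2026} for all full-length codes. Xie, Chen, Ding, and Li \cite{XCDL2026} treated general $r$ for projective codes.

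Deng \cite[Theorem~3.3]{Deng2026} proved both bounds for all full-length codes in a stronger form: the right-hand side of \eqref{eq:griesmer} is nondecreasing in $r$, that of \eqref{eq:antigriesmer} is nonincreasing in $r$, and both equal $n$ at $r=k$. Of the three proofs in \cite{Deng2026}, the averaging proof is the one that gives these two chains. It combines a count of subspaces with four rounding identities and a lemma on the resulting sums \cite[Proposition~3.1, Lemmas~2.1 and~3.2]{Deng2026}. The other two proofs give \eqref{eq:griesmer} and \eqref{eq:antigriesmer} by induction, through residual codes and through shortened subcodes. The latter, which follows \cite{KLR2026}, is the shorter one. It keeps $r$ fixed and so does not compare the bounds for different $r$.

Our aim is to prove the two chains in one step. In an $r$-dimensional subcode of support size $v_rt$, the pigeonhole principle finds a hyperplane on which at least $\lceil t\rceil$ further coordinates vanish. The sum in \eqref{eq:griesmer} for this hyperplane has one extra term, of size at most $\lceil t\rceil$, and its other terms do not increase. The loss of support therefore pays for the extra term. Floors in place of ceilings give the second chain.

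We do not claim the count as new. It is equivalent to the inequality between consecutive weights in \cite[Theorem~1]{HKLY1995}, and the plan of comparing $r$ with $r-1$ comes from that work. In pigeonhole form, the count opens the proof of \cite[Theorem~1]{KLR2026}, where it settles the case $r=k-1$. Ghentiyala and Stephens-Davidowitz \cite[Section~5]{GSD2024} use it to analyze backward reduction of bases, by which they reach the ordinary Griesmer bound. Our contribution is the observation that, with the rounding placed as in Section~\ref{sec:pigeonhole}, this count gives all of \cite[Theorem~3.3]{Deng2026} with no further lemma.

Section~\ref{sec:preliminaries} contains the definitions, and Section~\ref{sec:pigeonhole} contains the whole proof. In Section~\ref{sec:equality}, we read off the consequences of equality.

\section{Preliminaries and notation}\label{sec:preliminaries}

Let $C$ be an $[n,k]_q$ code. The \textit{support} $\mathrm{supp}(B)$ of a subcode $B\le C$ consists of the indices $j$ such that $b_j\ne0$ for some $b\in B$, and $w(B)$ denotes its size. For $1\le r\le k$, let $d_r=d_r(C)$ and $\delta_r=\delta_r(C)$ be the least and the greatest value of $w(B)$ over the subcodes of dimension $r$. If $C$ has full length, then $d_k=\delta_k=n$.

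A \textit{hyperplane} of a subcode $B$ is a subspace of codimension one in $B$. If $\dim B=r$, then $B$ has $v_r$ hyperplanes, one for each nonzero linear form on $B$ up to scalars. Note that $v_r-1=qv_{r-1}$.

Following \cite{Deng2026}, for $1\le r\le k$ and an integer $x\ge0$ we put
\[
g_q^{(r)}(k,x)=x+\sum_{i=1}^{k-r}\left\lceil\frac{x}{q^iv_r}\right\rceil,\qquad
a_q^{(r)}(k,x)=x+\sum_{i=1}^{k-r}\left\lfloor\frac{x}{q^iv_r}\right\rfloor.
\]
Both expressions reduce to $x$ when $r=k$.

\section{The pigeonhole proof}\label{sec:pigeonhole}

The following statement is \cite[Theorem~3.3]{Deng2026}.

\begin{theorem}\label{thm:chains}
Every full-length $[n,k]_q$ code $C$ satisfies
\begin{align*}
n=g_q^{(k)}(k,d_k)&\ge g_q^{(k-1)}(k,d_{k-1})\ge\cdots\ge g_q^{(1)}(k,d_1),\\
n=a_q^{(k)}(k,\delta_k)&\le a_q^{(k-1)}(k,\delta_{k-1})\le\cdots\le a_q^{(1)}(k,\delta_1).
\end{align*}
In particular, \eqref{eq:griesmer} and \eqref{eq:antigriesmer} hold for $1\le r\le k$.
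\end{theorem}

\begin{proof}
The two equalities say that $d_k=\delta_k=n$. Let $2\le r\le k$, let $B\le C$ have dimension $r$, and put $t=w(B)/v_r$. A coordinate in $\mathrm{supp}(B)$ is a nonzero linear form on $B$, so it vanishes on exactly one hyperplane of $B$, namely its kernel. Hence, as $A$ runs over the $v_r$ hyperplanes of $B$, the integers $w(B)-w(A)$ add up to $w(B)=v_rt$. One of them is thus at least $\lceil t\rceil$, and one is at most $\lfloor t\rfloor$.

Choosing $B$ with $w(B)=d_r$, we obtain
\begin{equation}\label{eq:pigeonhole}
d_{r-1}\le d_r-\lceil t\rceil\le(v_r-1)t=qv_{r-1}t.
\end{equation}
Use the first bound on $d_{r-1}$ outside the sum below, and the last bound inside it:
\begin{equation}\label{eq:ceil-step}
d_{r-1}+\sum_{i=0}^{k-r}\left\lceil\frac{d_{r-1}}{q^{i+1}v_{r-1}}\right\rceil
\le\bigl(d_r-\lceil t\rceil\bigr)+\sum_{i=0}^{k-r}\left\lceil\frac{t}{q^i}\right\rceil.
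\end{equation}
The left side is $g_q^{(r-1)}(k,d_{r-1})$. On the right, the term $i=0$ cancels $-\lceil t\rceil$ and leaves $g_q^{(r)}(k,d_r)$.

Choosing $B$ with $w(B)=\delta_r$ instead, we obtain $\delta_{r-1}\ge\delta_r-\lfloor t\rfloor\ge qv_{r-1}t$, and so
\begin{equation}\label{eq:floor-step}
\delta_{r-1}+\sum_{i=0}^{k-r}\left\lfloor\frac{\delta_{r-1}}{q^{i+1}v_{r-1}}\right\rfloor
\ge\bigl(\delta_r-\lfloor t\rfloor\bigr)+\sum_{i=0}^{k-r}\left\lfloor\frac{t}{q^i}\right\rfloor.
\end{equation}
This is the inequality $a_q^{(r-1)}(k,\delta_{r-1})\ge a_q^{(r)}(k,\delta_r)$.
\end{proof}

\begin{remark}
In the averaging proof of \cite{Deng2026}, the count is solved for $d_r$ and rounded, giving $d_r\ge\lceil(q^r-1)d_{r-1}/(q^r-q)\rceil$. Substituting this into $g_q^{(r)}(k,d_r)$ places a ceiling inside every ceiling, and \cite[Lemmas~2.1 and~3.2]{Deng2026} serve to remove the inner ones. In \eqref{eq:ceil-step}, the rounded estimate is used only outside the sum, where the rounding cancels. Inside the sum, monotonicity of the ceiling is enough.
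\end{remark}

\begin{remark}
The count \eqref{eq:pigeonhole} can in turn be recovered from the theorem. Take an $r$-dimensional subcode $B$ with $w(B)=d_r$ and regard it as a full-length code on its support. The first inequality of its Griesmer chain gives
\[
d_r\ge d_{r-1}(B)+\frac{d_{r-1}(B)}{v_r-1}\ge\frac{v_r}{v_r-1}\,d_{r-1},
\]
which is \eqref{eq:pigeonhole} because $d_r-d_{r-1}$ is an integer. Thus the proof uses no counting fact stronger than its conclusion.
\end{remark}

\section{The termwise comparison and equality cases}\label{sec:equality}

As in \cite{Deng2026}, a full-length code is an \textit{$r$-th generalized Griesmer code} if it attains \eqref{eq:griesmer}, and an \textit{$r$-th generalized antiGriesmer code} if it attains \eqref{eq:antigriesmer}. Since \eqref{eq:ceil-step} and \eqref{eq:floor-step} hold term by term, equality in either of them survives truncation of the sums. This has the following consequence, in which a subcode is regarded as a full-length code on its support.

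\begin{corollary}\label{cor:equality}
Let $C$ be a full-length $[n,k]_q$ code, and let $1\le r\le h\le k$.
\begin{enumerate}
\item If $C$ is an $r$-th generalized Griesmer code, then
\[
n=g_q^{(h)}(k,d_h),\qquad d_h=g_q^{(r)}(h,d_r).
\]
Moreover, each $h$-dimensional subcode $B$ with $w(B)=d_h$ is an $r$-th generalized Griesmer code with $d_r(B)=d_r$.
\item If $C$ is an $r$-th generalized antiGriesmer code, then
\[
n=a_q^{(h)}(k,\delta_h),\qquad \delta_h=a_q^{(r)}(h,\delta_r).
\]
Moreover, each $h$-dimensional subcode $B$ with $w(B)=\delta_h$ is an $r$-th generalized antiGriesmer code with $\delta_r(B)=\delta_r$.
\end{enumerate}
\end{corollary}

\begin{proof}
In the first case, Theorem~\ref{thm:chains} gives $g_q^{(j)}(k,d_j)=n$ for $r\le j\le k$. Let $r<j\le h$. Then \eqref{eq:ceil-step}, with $j$ in place of $r$, is an equality, so corresponding terms on its two sides agree. Discarding the terms with $i>h-j$ gives $g_q^{(j-1)}(h,d_{j-1})=g_q^{(j)}(h,d_j)$. Hence $g_q^{(r)}(h,d_r)=g_q^{(h)}(h,d_h)=d_h$.

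For $B$ as in the statement we have $d_r(B)\ge d_r$, and \eqref{eq:griesmer} applied to $B$ gives
\[
d_h\ge g_q^{(r)}(h,d_r(B))\ge g_q^{(r)}(h,d_r)=d_h.
\]
So $B$ attains the bound, and $d_r(B)=d_r$ because $g_q^{(r)}(h,x)$ grows strictly with $x$.

In the second case, the same truncation of \eqref{eq:floor-step} gives the two formulas. Now $\delta_r(B)\le\delta_r$, and we conclude from $\delta_h\le a_q^{(r)}(h,\delta_r(B))\le a_q^{(r)}(h,\delta_r)=\delta_h$ in the same way.
\end{proof}

\begin{remark}
The first formula in each part is \cite[Corollary~3.4]{Deng2026}, and the second gives in closed form the weights that are described recursively in \cite[Corollary~3.5]{Deng2026}. For $h=k-1$, the subcodes $B$ are those obtained by shortening $C$ at a point of greatest or least multiplicity, respectively. This case recovers the equality theorem for shortened subcodes in \cite{Deng2026}; for ordinary Griesmer codes, see also \cite[Theorem~3.3(2)]{DHX2026}.
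\end{remark}

\end{document}
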